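# From Output Imbalance to a Block-Scale Floor: A Sharp Threshold for Softmax Heads on Frozen Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cross-entropy (CE), rare output classes are expected to acquire small Hessian blocks, which slow gradient descent (GD) and which Adam can rescale. We determine how far this expectation holds in the model of Anonymous (2026): a bias-free softmax head on frozen Gaussian embeddings, with vocabulary size $C$, width $d$, and balanced inputs. We consider Zipf outputs with exponent $\zeta>1$ whose conditionals contain a fixed share of the output marginal. If $C/d\to\alpha>2$, then with high probability *every* block scale at the optimum is $\Omega(1/C)$. The ratio of the largest to the smallest scale has order $C^\zeta$ for $1<\alpha<2$, but only order $C$ for $\alpha>2$.

The speed of optimization changes as well. Take labels independent of inputs, and run GD from zero at a standard constant learning rate. For $1<\alpha<2$, it needs $\Omega(C^\zeta)$ steps to reach excess loss $C^{-\zeta}$. Once $C/d$ exceeds an absolute constant, it reaches excess loss $\varepsilon$ in $O(C\log(C/\varepsilon))$ steps for every output marginal. At $C=2d$, the ratio used in the original experiments, the condition number for independent labels stays bounded as $\zeta\to\infty$ with probability exactly one half.

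## 1 Introduction

Heavy-tailed class frequencies are a leading explanation for the advantage of Adam over GD (Kunstner et al., 2024). Anonymous (2026), hereafter the source paper, refines this explanation in a two-layer bigram model. Under squared loss, output frequencies do not enter the Hessian. Under CE, the block of class $j$ is scaled by the *predicted* frequency of $j$. The source paper expects predicted frequencies to approach data frequencies during training. Stronger output imbalance would then produce more block-scale heterogeneity for Adam to cancel.

We ask *how far this expectation can be turned into a theorem*. A head without a bias can lower the logit of a class on all inputs only if the embeddings lie in a half-space. Gaussian embeddings stop doing so at $C=2d$ (Wendel, 1962; Cover, 1965). We show that beyond this point the optimal head spreads a constant fraction of its probability almost uniformly over the vocabulary. The rarest classes then have much larger block scales than their frequencies suggest.

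We prove three kinds of results, all for balanced inputs and frozen Gaussian embeddings:

- **A lower bound on block scales.** For Zipf outputs with $\zeta>1$, smoothed conditionals, and $C/d\to\alpha>2$, the smallest scale at the optimum has order $1/C$. For the source paper's data we identify the leading constant, which depends only on the embeddings. The threshold $\alpha=2$ is sharp.
- **A limit on the cost of imbalance.** For $\alpha>2$ and smoothed conditionals, GD converges in polynomial time, uniformly over output marginals. For large $\alpha$ and weakly dependent labels it needs $O(C\log(C/\varepsilon))$ steps. For $1<\alpha<2$ and independent Zipf labels, a power-law lower bound holds for order $C^\zeta$ steps.
- **A dichotomy at the critical width.** At $C=2d$ with independent labels, the draw of the embeddings decides whether block rescaling can improve conditioning by an unbounded factor. Each outcome has probability $1/2$.

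Appendix A compares these results with earlier work.

## 2 The Frozen-Embedding Bigram Model

**Model and Loss.** Inputs are uniform on $\{1,\dots,C\}$, and $\mathbb E_i$ denotes the average over inputs. The columns $w_i$ of $W\in\mathbb R^{d\times C}$ are independent $\mathcal N(0,I_d)$ vectors, with $d<C$. This is the source paper's embedding multiplied by $\sqrt C$, which changes neither optimal predictions nor condition numbers. The head $V$ has rows $v_j$. With targets $\Pi_{ji}=\Pr(y=j\mid x=i)$, set

$$
Z_i=\sum_k e^{v_k^\top w_i},\qquad p_{ji}=\frac{e^{v_j^\top w_i}}{Z_i},\qquad \ell_i(V)=\sum_j\Pi_{ji}\log\frac1{p_{ji}},\qquad \mathcal L=\mathbb E_i\,\ell_i .
$$

Row $j$ of the gradient is $\mathbb E_i\,p_{ji}w_i-b_j$, where $b_j=\mathbb E_i\,\Pi_{ji}w_i$. A star marks quantities at the optimum, so

$$
\mathbb E_i\,p^\star_{ji}w_i=\mathbb E_i\,\Pi_{ji}w_i\qquad\text{for all }j. \tag{1}
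$$

**Data.** The targets are fixed before $W$ is drawn. The output frequencies $\pi_j=\mathbb E_i\Pi_{ji}$ are positive and nonincreasing in $j$. They are *Zipf* if $\pi_j\propto j^{-\zeta}$. The data are *$\rho$-smoothed*, for $0\le\rho<1$, if $\Pi_{ji}\ge(1-\rho)\pi_j$ for all $i,j$. The case $\rho=0$ is that of *independent labels*.

The source paper uses the following $\rho$-smoothed data with $\rho=0.8$. Put $\mu_j=\min\{\pi_j,1/C\}$ and $|\mu|=\sum_j\mu_j$, and let

$$
\Pi_{ji}=(1-\rho)\pi_j+\rho\left[C\mu_j\mathbf 1_{i=j}+\frac{(\pi_j-\mu_j)(1-C\mu_i)}{1-|\mu|}\right]. \tag{2}
$$

**Hessian and Block Scales.** For a direction $U$ with rows $u_j$, the Hessian form is

$$
\mathcal H[U]=\mathbb E_i\operatorname{Var}_{j\sim p_{\cdot i}}(u_j^\top w_i)=\tfrac12\sum_{j,k}\mathbb E_i\,p_{ji}p_{ki}\big((u_j-u_k)^\top w_i\big)^2 . \tag{3}
$$

Its diagonal blocks are $H_j=\mathbb E_i\,p_{ji}(1-p_{ji})w_iw_i^\top$. As in equation (16) of the source paper, the *block scale* of class $j$ is its predicted frequency $\bar p_j=\mathbb E_i\,p_{ji}$.

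Adding one vector to all rows does not change the loss. We therefore take eigenvalues on *centered* matrices, whose rows sum to zero, and write $\kappa^\star$ for the condition number at the optimum. For smoothed data, the loss is coercive and strictly convex on centered matrices, so the optimum exists. With $\sigma=\|W\|_2/\sqrt C$, we always have $\mathcal H\preceq(\sigma^2/2)I$.

**Conventions.** "With high probability" means with probability tending to one as $C\to\infty$. In asymptotic statements, constants may depend on $\alpha,\zeta,\rho$ unless stated otherwise.

## 3 Output Imbalance and Block Scales under CE Loss

Three properties of the embeddings enter the analysis. Call $W$ *$K$-one-sided* if some $u$ satisfies $1\le u^\top w_i\le K$ for all $i$. Also define

$$
\gamma=\min_{\|v\|=1}\mathbb E_i(v^\top w_i)_+,\qquad \vartheta=\min_{v}\mathbb E_i(1+v^\top w_i)_+ .
$$

Both numbers vanish for one-sided embeddings. Both are positive when the origin is interior to the convex hull of the embeddings. Appendix B shows that the first situation is typical for $\alpha<2$ and the second for $\alpha>2$.

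### 3.1 One-Sided Embeddings

Taking the inner product of (1) with $u$ gives the following fact.

**Proposition 1** (Scales follow frequencies)**.** *If $W$ is $K$-one-sided, then at any optimum $\pi_j/K\le\bar p_j^\star\le K\pi_j$ for every class $j$.*

A trainable bias is the case $K=1$, where the marginals match exactly.

### 3.2 A Floor beyond Twice the Width

**Theorem 2** (Block-scale floor)**.** *Fix $\zeta>1$ and $\rho<1$, and let $C/d\to\alpha\in(2,\infty)$. For any sequence of $\rho$-smoothed data with Zipf outputs, the following hold with high probability.*

*(a) We have $\vartheta\ge c(\alpha)>0$ and*

$$
(1-\rho)\vartheta-o(1)\le C\min_j\bar p^\star_j\le\vartheta+o(1).
$$

*The same bounds hold for $\mathcal L^\star/\log C$.*

*(b) For the data (2), including independent labels, both quantities equal $\vartheta+o(1)$.*

*(c) Let $k$ minimize $\bar p_k^\star$, and let $m=\lceil(\log C)^{4/(\zeta-1)}\rceil$. Then*

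$$
\sum_{j>m}\mathbb E_i\,|p^\star_{ji}-p^\star_{ki}|=o(1).
$$

The classes beyond rank $m$ have vanishing total frequency. Nevertheless they receive a constant share of the predicted probability, and in aggregate their predictions coincide. For the source paper's data, the leading term of the smallest scale depends on neither $\zeta$ nor $\rho$.

**Corollary 3** (Sharp threshold)**.** *For the data of Theorem 2 and $C/d\to\alpha$, with high probability*

$$
\frac{\max_j\bar p^\star_j}{\min_j\bar p^\star_j}\asymp
\begin{cases}C^\zeta,&1<\alpha<2,\\ C,&2<\alpha<\infty.\end{cases}
$$

*In both cases, $\kappa^\star$ is at least a constant times this ratio.*

Appendix C contains both proofs.

## 4 Convergence Analysis of Gradient Descent

Block scales alone do not determine convergence. The results of this section use the full loss, with no block-diagonal approximation. We study $V_{t+1}=V_t-\eta\nabla\mathcal L(V_t)$ and write $E_t=\mathcal L(V_t)-\mathcal L^\star$. Since $\sigma\le2$ with high probability, $\eta=1/2$ is a standard safe learning rate. The proofs are in Appendix D.

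### 4.1 Below the Threshold

**Theorem 4** (Power-law lower bound)**.** *Let $C/d\to\alpha\in(1,2)$, and take independent Zipf labels with $\zeta>1$. There is $c>0$ such that, with high probability, GD from $V_0=0$ with any constant $\eta\in(0,1/2]$ satisfies*

$$
E_T\ge c\,T^{-(1-1/\zeta)}\qquad\text{for all }1\le T\le c\,C^\zeta .
$$

In particular, reaching excess loss $C^{-\zeta}$ takes $\Omega(C^\zeta)$ steps. By Corollary 3, no constant learning rate gives a worst-case local contraction factor better than $1-O(C^{-\zeta})$.

### 4.2 Above the Threshold

**Theorem 5** (A rate independent of imbalance)**.** *Let $W$ be any embedding with $\gamma>0$, let the data be $\rho$-smoothed, and put $a=4(\sigma/\gamma)^3/(1-\rho)$. Then $\lambda_{\min}(\mathcal H)\ge\gamma^2C^{1-a}$ wherever $\mathcal L\le\log C$. GD from zero with $0<\eta\le2/\sigma^2$ satisfies*

$$
E_T\le\big(1-\eta\gamma^2C^{1-a}\big)^T\log C .
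$$

*For Gaussian $W$ with $C/d\to\alpha>2$, both $1/\gamma$ and $a$ are bounded in terms of $\alpha$ and $\rho$ alone, with high probability.*

The exponent of $C$ in the iteration count therefore cannot grow without bound as $\zeta$ increases.

### 4.3 The Tight Rate for Large Vocabularies

For larger $C/d$ we obtain the exact exponent. We measure the dependence of labels on inputs by

$$
B=\sum_j\big(\mathbb E_i\,\Pi_{ji}^2\big)^{1/2}\ge1 .
$$

Independent labels have $B=1$ for every marginal. The data (2) have $B\le3$ for Zipf exponents $\zeta\ge2$. Arbitrary conditionals have $B\le3$ for Zipf exponents $\zeta\ge3$.

**Theorem 6** (Condition number of order $C$)**.** *There is an absolute constant $A$ such that the following holds whenever $C\ge AB^2d$. With probability at least $1-4e^{-d/2}$, the optimum exists and $\kappa^\star\le AC$. On the same event, GD with $\eta=1/2$ from any $V_0$ satisfies*

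$$
E_T\le AC\exp\!\Big(-\frac{T}{AC}\Big)\qquad\text{for all }T\ge A\sum_j\|v_{j,0}\| .
$$

*For independent labels, one event serves all output marginals.*

For smoothed Zipf data with fixed $\zeta>1$ and $C/d\to\alpha$, Corollary 3 gives the matching bound $\kappa^\star=\Omega(C)$. In the regime of Theorem 6, no preconditioner improves the condition number at the optimum by more than $O(C)$. Starting from zero, no optimizer improves on GD's iteration count by more than a factor $O(C\log(C/\varepsilon))$. Both limits hold even when $\pi_1/\pi_C$ is arbitrarily large.

The proof does not need a curvature bound at every iterate. A potential function shows that a constant fraction of the iterates have curvature $\Omega(1/C)$, and the remaining steps never increase the gradient norm.

## 5 Extension to the Critical Width

The source paper uses $C=10000$ and $d=5000$, exactly at the threshold. To cover this case, we fix the dimensions and let the imbalance grow. Write $D_\pi=\operatorname{diag}(\pi)$ and $\mathcal Q_\pi=(D_\pi-\pi\pi^\top)\otimes I_d$.

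**Theorem 7** (Dichotomy at fixed size)**.** *Fix $C>d$ with $C\ge3$, and take independent labels. Almost surely, exactly one of the following holds for some $c_W>0$ depending only on $W$.*

*(a) For every output marginal, $c_W\mathcal Q_\pi\preceq\mathcal H^\star\preceq c_W^{-1}\mathcal Q_\pi$. In this case $\kappa^\star\to\infty$ for Zipf outputs as $\zeta\to\infty$. Preconditioning by $D_\pi^{-1}\otimes I_d$ places all nonzero eigenvalues in $[c_W,c_W^{-1}]$.*

*(b) For every output marginal, $\kappa^\star\le c_W^{-1}$.*

*Case (a) has probability $2^{1-C}\sum_{k=0}^{d-1}\binom{C-1}{k}$, which equals $1/2$ when $C=2d$.*

Case (a) is the behavior the source paper expects: imbalance causes unbounded ill-conditioning, and cancelling block scales removes it. In case (b) the ill-conditioning saturates. Appendix E gives the proof.

## 6 Discussion and Conclusion

For smoothed Zipf data with $\zeta>1$, CE block scales at the optimum follow output frequencies up to constants when $1<\alpha<2$. When $\alpha>2$, the smallest scale exceeds the smallest frequency by a factor of order $C^{\zeta-1}$. The better conditioning comes with a worse optimum: the optimal loss has order $\log C$, although the label entropy is bounded. A trainable bias removes the floor, by Proposition 1.

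Our results concern the optimum and long-run GD, so they do not contradict the source paper's 200-step experiments. We do not analyze Adam's trajectory. The constant $A$ is very large and has not been optimized. Two exponents remain open: that of $\kappa^\star$ for $\alpha$ between $2$ and the range of Theorem 6, and that of the block-scale ratio at $C=2d$ with $\zeta$ fixed.

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

Anonymous. From data imbalance to optimizer differences: A Hessian perspective. Submission to ICLR 2027, 2026.

A. Benhaim, F. Bach, and F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 2020.

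T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

R. M. Freund, P. Grigas, and R. Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.

J. Gao, D. He, X. Tan, T. Qin, L. Wang, and T.-Y. Liu. Representation degeneration problem in training natural language generation models. *ICLR*, 2019.

F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. *NeurIPS*, 2025.

F. Kunstner, A. Milligan, R. Yadav, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. *NeurIPS*, 2024.

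D. Nwaigwe and M. Rychlik. On the existence of the maximum likelihood estimate and convergence rate under gradient descent for multi-class logistic regression. arXiv:2012.04576, 2020.

K. C. Tsiolis, D. Wu, C. Thrampoulidis, and M. A. Erdogdu. SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

R. Yadav, S. Xie, T. Wang, and Z. Li. Provable benefit of SignGD: A minimal model under heavy-tailed class imbalance. arXiv:2512.00763, 2025.

Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

## A Related Work

**Class imbalance and convergence.** Kunstner et al. (2024) derive frequency-proportional Hessian blocks for classes with $\pi_j\gg1/C$, assuming that the model assigns samples to their classes. Their linear experiment draws inputs from $[0,1]^d$, which are one-sided. Kunstner & Bach (2025) obtain the exponent $1-1/\zeta$ for GD under squared loss with one-hot inputs. Theorem 4 is a CE lower bound with the same exponent. Under CE, Yadav et al. (2025) and Benhaim et al. (2026) establish advantages of sign descent, and Tsiolis et al. (2026) analyze imbalanced Gaussian mixtures. These works quantify the cost of imbalance. Theorems 2, 5 and 6 identify a regime in which that cost stops growing.

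**Separability and conditioning.** The threshold $C=2d$ for half-space containment is due to Wendel (1962) and Cover (1965). Candès & Sur (2020) extend it to the existence of the logistic maximum likelihood estimate. With smoothed data our optimum exists on both sides, and the transition is in its predictions and curvature. The quantity $\gamma$ is the degree of non-separability of Freund et al. (2018), and Theorem 5 adapts their approach for binary logistic regression. Nwaigwe & Rychlik (2020) bound the multiclass Hessian through the smallest predicted probabilities. Theorem 6 assumes no bound on those probabilities and attains the optimal power of $C$.

**Degenerate softmax heads.** Gao et al. (2019) observe that the output vector of an unseen word can escape to infinity when the hidden states lie in a half-space. We quantify the opposite situation. Fang et al. (2021) find that minority classes collapse under norm constraints, whereas Theorem 2(c) needs no regularization. The obstruction also differs from the rank bottleneck of Yang et al. (2018), since independent labels have a rank-one matrix of log-probabilities.

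## B Gaussian Embeddings and Sublevel Sets

We use the following standard results. Facts 1 and 2 follow from Chapters 5, 7 and 8 of Vershynin (2018) and the bounded differences inequality.

1. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. Also $\mathbb E\|W\|_2\le\sqrt C+\sqrt d$. If $C/d$ is bounded, then with high probability $d/2\le\|w_i\|^2\le2d$ for all $i$.
2. For a class of sets of VC dimension $O(d)$, all empirical frequencies on $C$ independent points are within $O(\sqrt{d/C})$ of their expectations, with probability at least $1-e^{-d}$.
3. For a closed convex cone $\mathcal K\subset\mathbb R^C$, let $\operatorname{sdim}\mathcal K=C-\mathbb E\operatorname{dist}^2(g,\mathcal K)$, with $g$ standard Gaussian. If $\operatorname{sdim}\mathcal K+n\ge C+\sqrt{8C\log(4/\epsilon)}$, then a uniformly random $n$-dimensional subspace contains a nonzero point of $\mathcal K$ with probability at least $1-\epsilon$ (Amelunxen et al., 2014, Theorem I).

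**Lemma 8.** *Let $C/d\to\alpha\in(1,\infty)$ with $\alpha\neq2$. There are $c,K>0$ depending only on $\alpha$ such that the following hold with probability $1-O(e^{-cC})$. We have $\sigma\le2$. If $\alpha<2$, then $W$ is $K$-one-sided. If $\alpha>2$, then $\gamma\ge c$ and $\vartheta\ge c$.*

*Proof.* Fact 1 gives $\sigma\le2$. The cone $\mathcal K=\{z\ge0:\max_i z_i\le K\min_i z_i\}$ contains the cube $[K^{-1/2},K^{1/2}]^C$. Therefore

$$
\operatorname{sdim}\mathcal K\ge C\Big(1-\mathbb E\operatorname{dist}^2\big(g_1,[K^{-1/2},K^{1/2}]\big)\Big),
$$

and the factor in parentheses tends to $1/2$ as $K\to\infty$.

If $\alpha<2$, the row space of $W$ has dimension $d$ with $\lim d/C>1/2$. For large $K$, Fact 3 gives a nonzero vector $W^\top u\in\mathcal K$. Rescaling $u$ shows that $W$ is $K$-one-sided.

If $\alpha>2$, the same argument applies to the kernel. It gives $q\in[1,K]^C$ with $Wq=0$. For every $v$,

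$$
K\,\mathbb E_i(1+v^\top w_i)_+\ge\mathbb E_i\,q_i(1+v^\top w_i)\ge1,
$$

so $\vartheta\ge1/K$. The identity $\mathbb E_iq_i(v^\top w_i)_-=\mathbb E_iq_i(v^\top w_i)_+$ also gives

$$
\mathbb E_i|v^\top w_i|\le(K+1)\,\mathbb E_i(v^\top w_i)_+ .
$$

It remains to bound the left side from below. For a fixed unit $v$, the volume of the $\ell_1$ ball gives

$$
\Pr\big(\mathbb E_i|v^\top w_i|\le3\epsilon\big)\le\frac{(6\epsilon C)^C}{(2\pi)^{C/2}\,C!}\le(7\epsilon)^C .
$$

The unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^d\le(3/\epsilon)^{C/2}$. For $\epsilon=10^{-3}$, the union bound over this net is exponentially small. Using $\sigma\le2$ to pass from the net to the sphere gives $\mathbb E_i|v^\top w_i|\ge\epsilon$ for all unit $v$. Hence $\gamma\ge\epsilon/(K+1)$. ∎

**Lemma 9.** *Suppose $\gamma>0$ and $\Pi_{ji}\ge(1-\rho)\pi_j$ for a probability vector $\pi$. Suppose $\mathcal L(V)\le\log C$, and shift the rows so that $\sum_j\pi_jv_j=0$. With $\Lambda=\log C/(1-\rho)$,*

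$$
0\le\log Z_i=\sum_j\pi_j\log\frac1{p_{ji}}\le\frac{\ell_i(V)}{1-\rho},\qquad \max_j\|v_j\|\le\frac\Lambda\gamma .
$$

*Proof.* The first chain follows from $\log(1/p_{ji})=\log Z_i-v_j^\top w_i\ge0$. It implies $\log Z_i\ge(v_j^\top w_i)_+$. Averaging over $i$ gives $\gamma\|v_j\|\le\mathbb E_i\log Z_i\le\Lambda$. ∎

The lemma also applies after deleting an input, with $\gamma$ and $\mathcal L$ computed on the remaining inputs.

We record two further facts. For $x,y>0$, applying $-\log t\ge1-t$ at $t=\sqrt{y/x}$ gives

$$
x\log(x/y)\ge(x-y)+(\sqrt x-\sqrt y)^2. \tag{4}
$$

For centered $U$ we have $\frac12\sum_{j,k}\|u_j-u_k\|^2=C\|U\|_F^2$. Thus (3) yields

$$
\mathbb E_i\,p_{ji}p_{ki}(u^\top w_i)^2\ge\lambda\ \text{ for all }j,k\text{ and unit }u
\quad\Longrightarrow\quad\lambda_{\min}(\mathcal H)\ge C\lambda. \tag{5}
$$

## C Block Scales at the Optimum

Throughout this appendix we work at the optimum, omit stars on predictions, and intersect with the event of Lemma 8.

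### C.1 The Floor

**Proof of Theorem 2.** Shift the rows as in Lemma 9.

*Step 1: no input has a large loss.* We use a leave-one-out comparison. Let $V^{(i)}$ minimize $\sum_{i'\ne i}\ell_{i'}$, with the same normalization of its rows. This matrix is independent of $w_i$. Lemmas 8 and 9, applied to the remaining inputs, bound its row norms by $O(\log C)$ outside an event of exponentially small probability.

Gaussian tail bounds and a union bound over $i,j$ then give $|w_i^\top v_j^{(i)}|=O(\log^{3/2}C)$ for all $i,j$, with high probability. Consequently $\ell_i(V^{(i)})=O(\log^{3/2}C)$.

Since $V^\star$ minimizes the full sum and $V^{(i)}$ minimizes the sum without $\ell_i$, we have $\ell_i(V^\star)\le\ell_i(V^{(i)})$. Lemma 9 now gives, uniformly in $j$,

$$
\big(\mathbb E_i\log^2p_{ji}\big)^{1/2}\le\max_i\log Z_i+\sigma\|v_j\|=O(\log^{3/2}C). \tag{6}
$$

*Step 2: the tail predictions coincide.* Define the target and predicted tail masses

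$$
\tau_i=\sum_{j>m}\Pi_{ji},\qquad P_i=\sum_{j>m}p_{ji},\qquad\bar P=\mathbb E_iP_i .
$$

By the choice of $m$,

$$
\mathbb E_i\tau_i^2\le\mathbb E_i\tau_i=\sum_{j>m}\pi_j=O(\log^{-4}C).
$$

Take the inner product of (1) with $v_j-v_k$ and sum over $j>m$. Cauchy–Schwarz and (6) give

$$
\sum_{j>m}\mathbb E_i\,p_{ji}\log\frac{p_{ji}}{p_{ki}}
=\sum_{j>m}\mathbb E_i\,\Pi_{ji}\log\frac{p_{ji}}{p_{ki}}
\le\mathbb E_i\,\tau_i\log\frac1{p_{ki}}=o(1).
$$

By (4), the left side is at least

$$
\big[\bar P-(C-m)\bar p_k\big]+\sum_{j>m}\mathbb E_i\big(\sqrt{p_{ji}}-\sqrt{p_{ki}}\big)^2 .
$$

The bracket is nonnegative because $k$ minimizes $\bar p_k$. Both terms are therefore $o(1)$. Since $m\bar p_k\le m/C$, the first term gives

$$
C\bar p_k=\bar P+o(1). \tag{7}
$$

The second term gives (c) by Cauchy–Schwarz, because $\sum_{j>m}\mathbb E_i(\sqrt{p_{ji}}+\sqrt{p_{ki}})^2\le4$.

*Step 3: an upper bound on $\bar P$.* Let $v$ attain $\vartheta$. Then $\gamma\|v\|\le\vartheta\le1$. Summing (1) over $j>m$ gives $\mathbb E_iP_iw_i=\mathbb E_i\tau_iw_i$. As $0\le P_i\le1$,

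$$
\vartheta\ge\mathbb E_iP_i(1+v^\top w_i)=\bar P+\mathbb E_i\tau_i\,v^\top w_i\ge\bar P-\frac\sigma\gamma\big(\mathbb E_i\tau_i^2\big)^{1/2}=\bar P-o(1). \tag{8}
$$

*Step 4: a lower bound on $\bar P$.* Let $\bar v$ be the unweighted mean of the rows. Jensen's inequality gives $\log Z_i\ge\log C+\bar v^\top w_i$, and Lemma 9 gives $\log Z_i\ge0$. Hence

$$
\mathbb E_i\log Z_i\ge\vartheta\log C,\qquad\mathcal L^\star\ge(1-\rho)\,\vartheta\log C. \tag{9}
$$

By (1), $\mathbb E_i\sum_j(p_{ji}-\Pi_{ji})\log p_{ji}=0$. The optimal loss therefore equals the mean entropy of the predictions. Splitting the classes at rank $m$ bounds this entropy:

$$
\mathcal L^\star\le\log2+\log m+\bar P\log C=(\bar P+o(1))\log C. \tag{10}
$$

Equations (7)–(10), with Lemma 8, prove (a).

*Step 5: the exact constant.* For the data (2), both $\pi_j$ and $\Pi_{ji}$ are at least $(\pi_j-\mu_j)(1-C\mu_i)$. Thus

$$
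\Delta:=\sum_j\mathbb E_i(\pi_j-\Pi_{ji})_+\le1-(1-|\mu|)^2\le2|\mu|=O(C^{1/\zeta-1}).
$$

Lemma 9, Cauchy–Schwarz and (6) give

$$
\mathbb E_i\log Z_i-\mathcal L^\star=\sum_j\mathbb E_i(\pi_j-\Pi_{ji})\log\frac1{p_{ji}}
\le\sqrt\Delta\,\Big(\sum_j\pi_j\,\mathbb E_i\log^2p_{ji}\Big)^{1/2}=o(1).
$$

So (9) improves to $\mathcal L^\star\ge\vartheta\log C-o(1)$. With (7), (8) and (10), this proves (b). ∎

### C.2 The Threshold

**Proof of Corollary 3.** We first show that the top class has constant curvature in both regimes. Smoothing gives $\Pi_{1i}\in[a_0,1-a_0]$, where $a_0=(1-\rho)\pi_2$ is bounded away from zero.

For a fixed $\chi\in\{0,1\}^C$, the vector $\mathbb E_i(\chi_i-\Pi_{1i})w_i$ is an isotropic Gaussian with coordinate variance at least $a_0^2/C$. By a volume bound, its norm is at most $\epsilon$ with probability at most $(\epsilon\sqrt{eC/d}/a_0)^d$. For a sufficiently small constant $\epsilon$, all $2^C$ such norms therefore exceed $\epsilon$ with high probability.

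Choose $\chi_i$ by rounding $p_{1i}$, so that $(\chi_i-p_{1i})^2\le p_{1i}(1-p_{1i})$. By (1),

$$
\epsilon^2\le\big\|\mathbb E_i(\chi_i-p_{1i})w_i\big\|^2\le\sigma^2\,\mathbb E_i\,p_{1i}(1-p_{1i}).
$$

It follows that $\bar p_1\ge\epsilon^2/4$ and $\lambda_{\max}(\mathcal H^\star)\ge\operatorname{tr}(H_1)/d\ge\epsilon^2/8$.

The smallest scale has order $C^{-\zeta}$ for $\alpha<2$, by Proposition 1 and Lemma 8. It has order $1/C$ for $\alpha>2$, by Theorem 2. This proves the claim about the ratio.

For $j\ne k$, test (3) with $u_j=-u_k=e$ and all other rows zero. Averaging over coordinate vectors $e$, and using $\|w_i\|^2\le2d$, gives $\lambda_{\min}(\mathcal H^\star)\le\bar p_j+\bar p_k$. The two smallest scales sum to at most $2/C$, and to $O(C^{-\zeta})$ when $\alpha<2$. The bound on $\kappa^\star$ follows. ∎

## D Convergence Proofs

### D.1 Slow Separation of Rare Classes

**Proof of Theorem 4.** Work on the event of Lemma 8. The excess loss $E_t$ is nonincreasing because $\eta\le2/\sigma^2$.

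Fix classes $j,k$ with $\pi_j\ge4K^2\pi_k$, and let $x_t=v_{j,t}-v_{k,t}$. At step $t$, write $p_{ji}-p_{ki}=\omega_i\,x_t^\top w_i$, where $\omega_i\in(0,1/2]$ is the logarithmic mean of $p_{ji}$ and $p_{ki}$. Then

$$
x_{t+1}=(I-\eta M_t)x_t+\eta\beta,\qquad M_t=\mathbb E_i\,\omega_iw_iw_i^\top,\qquad\beta=(\pi_j-\pi_k)\,\mathbb E_iw_i .
$$

Here $0\preceq\eta M_t\preceq I$ and $\|\beta\|\le2\pi_j$. Since $x_0=0$, we obtain $\|x_t\|\le\eta t\|\beta\|$ and

$$
\|x_{t+1}\|^2\le\|x_t\|^2-\eta\,x_t^\top M_tx_t+(2t+1)\eta^2\|\beta\|^2 .
$$

Summation gives $\sum_{t<2T}x_t^\top M_tx_t\le8T^2\pi_j^2$.

Let $D_t=\sqrt{\bar p_{j,t}}-\sqrt{\bar p_{k,t}}$. Applying (4) in both orders, and then the triangle inequality in $L^2$, gives

$$
x_t^\top M_tx_t=\mathbb E_i(p_{ji}-p_{ki})\log\frac{p_{ji}}{p_{ki}}\ge2D_t^2 .
$$

The average of $D_t^2$ over $T\le t<2T$ is therefore at most $4T\pi_j^2$.

We next relate $D_t$ to the excess loss. By (1), $E_t=\mathbb E_i\operatorname{KL}(p^\star_{\cdot i}\,\|\,p_{\cdot i})$. Convexity of KL and (4) give

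$$
E_t\ge\sum_l e_{l,t}^2,\qquad e_{l,t}=\sqrt{\bar p_l^\star}-\sqrt{\bar p_{l,t}} .
$$

By Proposition 1,

$$
e_{j,t}-e_{k,t}+D_t=\sqrt{\bar p^\star_j}-\sqrt{\bar p^\star_k}\ge\tfrac12\sqrt{\pi_j/K}.
$$

Hence $e_{j,t}^2+e_{k,t}^2\ge\pi_j/(12K)-D_t^2$.

Choose a constant integer $N\ge2$ with $N^\zeta\ge4K^2$, and put $n=\lceil(96KT)^{1/\zeta}\rceil$. The pairs $(j,Nj)$ with $n\le j<2n$ are disjoint. They lie in the vocabulary when $T\le cC^\zeta$ for a small enough $c$. Each satisfies $\pi_j\le j^{-\zeta}\le1/(96KT)$. Summing over these pairs and averaging over $T\le t<2T$ gives

$$
E_T\ge\sum_{j=n}^{2n-1}\Big(\frac{\pi_j}{12K}-4T\pi_j^2\Big)\ge\frac{n\,\pi_{2n}}{24K}\ge c\,T^{-(1-1/\zeta)},
$$

after decreasing $c$ if necessary. ∎

### D.2 Curvature on the Initial Sublevel Set

**Proof of Theorem 5.** Suppose $\mathcal L(V)\le\log C$. Lemma 9 and $\gamma\le\sigma$ give

$$
\mathbb E_i\log(1/p_{ji})\le\Lambda+\sigma\Lambda/\gamma\le2\sigma\Lambda/\gamma\qquad\text{for every }j.
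$$

Fix $j,k$, and let $\mathcal I=\{i:p_{ji}p_{ki}\ge C^{-a}\}$. By Markov's inequality, $\mathcal I$ omits at most a fraction $\gamma^2/\sigma^2$ of the inputs.

Every unit $u$ satisfies $\mathbb E_i|u^\top w_i|\ge2\gamma$. By Cauchy–Schwarz, the omitted inputs contribute at most $\gamma$ to this average. Therefore $\mathbb E_i\mathbf 1_{\mathcal I}(u^\top w_i)^2\ge\gamma^2$, and (5) gives $\lambda_{\min}(\mathcal H)\ge\gamma^2C^{1-a}$.

The centered sublevel set is convex and contains the iterates and the optimum. Strong convexity on this set gives $\|\nabla\mathcal L(V_t)\|_F^2\ge2\gamma^2C^{1-a}E_t$. The descent lemma gives $E_{t+1}\le E_t-\frac\eta2\|\nabla\mathcal L(V_t)\|_F^2$. Together with $E_0\le\log C$, these prove the rate. The Gaussian statement follows from Lemma 8. ∎

### D.3 Frequent Visits to Well-Conditioned Points

**Proof of Theorem 6.** For large enough $A$, the following events hold together with probability at least $1-4e^{-d/2}$:

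- (i) $\sigma^2\le2$.
- (ii) For every unit $u$, at least $C/8$ inputs satisfy $u^\top w_i\ge1$.
- (iii) For every unit $u$, at most $C/32$ inputs satisfy $|u^\top w_i|\le1/32$.
- (iv) $\sum_j\|b_j\|\le2^{-9}$.

Fact 1 gives (i). Fact 2 gives (ii) and (iii), whose Gaussian probabilities are above $0.158$ and below $0.8/32$, respectively. The sum in (iv) is a $B/\sqrt C$-Lipschitz function of $W$ with mean at most $B\sqrt{d/C}$, so Fact 1 applies again. For independent labels this sum equals $\|\mathbb E_iw_i\|$, and none of the events depends on the marginal.

We may center $V_0$, which at most doubles $\sum_j\|v_{j,0}\|$. Gradients are centered, so all iterates are then centered. Moreover,

$$
\|\nabla\mathcal L\|_F^2\le\sigma^2\,\mathbb E_i\|p_{\cdot i}-\Pi_{\cdot i}\|^2\le4,
$$

so each step has Frobenius norm at most one.

For centered $V$, put $z_{ji}=v_j^\top w_i$ and $\phi_i=\log(Z_i/C)$. Jensen's inequality gives $\phi_i\ge0$. Let $r=2^{10}$. Call $V$ *good* if at most $C/32$ inputs have $\phi_i>r$, and *bad* otherwise.

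*Step 1: curvature near a good point.* Let $V$ be good and $\|V'-V\|_F\le1$. The change in $\phi_i$ is at most $\|(V'-V)w_i\|$, whose mean square is at most $2$. It therefore exceeds $8$ on at most $C/32$ inputs. Hence $\phi_i(V')\le r+8$ on all but $C/16$ inputs.

Fix $j,k$ and a unit vector $u$. By (ii), at least $C/8$ inputs satisfy $(v_j'+v_k')^\top w_i\ge0$. By (iii), at least $C/32$ of them also satisfy both $\phi_i(V')\le r+8$ and $|u^\top w_i|>1/32$. On these inputs, $p_{ji}p_{ki}\ge e^{-2r-16}/C^2$. By (5),

$$
\lambda_{\min}(\mathcal H(V'))\ge c_0/C,\qquad c_0=2^{-15}e^{-2r-16}. \tag{11}
$$

*Step 2: a potential that decreases at bad points.* Define

$$
n_j=\sqrt{r^2+\|v_j\|^2},\qquad\Psi(V)=\sum_j(n_j-r).
$$

Then $0\le\Psi\le\sum_j\|v_j\|$ and $\nabla^2\Psi\preceq I/r$. We claim that every centered $V$ satisfies

$$
\langle\nabla\mathcal L,\nabla\Psi\rangle
=\mathbb E_i\sum_j\frac{p_{ji}z_{ji}}{n_j}-\sum_j\frac{b_j^\top v_j}{n_j}
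\ge2^{-7}\,\mathbf 1\{V\text{ bad}\}-\frac1r-2^{-9}. \tag{12}
$$

The second sum is at most $2^{-9}$, by (iv). Since $p_{ji}\le e^{z_{ji}}/C$ and $n_j\ge r$, the negative terms of the first sum total at least $-1/r$. It remains to bound the positive terms when $V$ is bad.

Let $s$ be the $\lceil C/32\rceil$-th largest value among the $\phi_i$. Then $s>r$, and fewer than $C/32$ inputs have $\phi_i>s$. By (ii), for each $j$ at least $C/16$ inputs satisfy both $\phi_i\le s$ and $z_{ji}\ge\|v_j\|$. Summing over $j$ gives

$$
\sum_je^{\|v_j\|}\le16\,\mathbb E_i\big[\mathbf 1\{\phi_i\le s\}\,Z_i\big]\le16\,Ce^s .
$$

Now take any of the at least $C/32$ inputs with $\phi_i\ge s$. The classes with $z_{ji}<\max\{\|v_j\|,r\}-5$ have total predicted probability at most

$$
\frac{e^{-5}}{Ce^{s}}\sum_j\big(e^{\|v_j\|}+e^r\big)\le17e^{-5}<\frac12 .
$$

Every other class has $z_{ji}\ge n_j/2$. The positive terms therefore total at least $\frac1{32}\cdot\frac12\cdot\frac12=2^{-7}$, which proves (12).

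*Step 3: counting good iterates.* Smoothness of $\Psi$ and (12) give

$$
\Psi(V_{t+1})\le\Psi(V_t)-\tfrac12\langle\nabla\mathcal L,\nabla\Psi\rangle+\frac1{2r}
\le\Psi(V_t)-2^{-8}\Big(\mathbf 1\{V_t\text{ bad}\}-\tfrac12\Big).
$$

Among the first $T$ iterates, at most $T/2+2^8\Psi(V_0)$ are bad. For $T\ge2^{10}\Psi(V_0)$, at least $T/4$ are good.

The gradients $G_t=\nabla\mathcal L(V_t)$ satisfy $G_{t+1}=(I-\frac12\bar{\mathcal H}_t)G_t$, where $\bar{\mathcal H}_t$ is the average Hessian along step $t$. Since $0\preceq\bar{\mathcal H}_t\preceq I$, the gradient norm never increases. At a good iterate, (11) shows that it contracts by a factor $1-c_0/(2C)$. Therefore

$$
\|G_T\|_F\le2e^{-c_0T/(8C)}\qquad\text{for }T\ge2^{10}\Psi(V_0).
$$

The steps are summable, so the iterates converge to a stationary point, which is an optimum. Convexity gives $\mathcal L(V_t)-\mathcal L(V_{t+1})\le\frac12\|G_t\|_F^2$. Summing over $t\ge T$ yields

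$$
E_T\le\frac{16C}{c_0}\,e^{-c_0T/(4C)}.
$$

At the optimum, the left side of (12) vanishes, so the optimum is good. Then (11) gives $\kappa^\star\le C/c_0$. Taking $A$ large enough completes the proof. ∎

**Values of $B$.** For the data (2), the triangle inequality gives $B\le1+\sqrt C\,|\mu|$. If $\zeta\ge2$, then

$$
|\mu|\le\int_0^\infty\min\{1/C,x^{-2}\}\,dx=\frac2{\sqrt C},
$$

so $B\le3$. For arbitrary conditionals, $\Pi_{ji}^2\le\Pi_{ji}$ gives $B\le\sum_j\sqrt{\pi_j}$. When $\zeta\ge3$, this is at most $\sum_jj^{-3/2}<3$.

## E The Dichotomy at Fixed Size

**Proof of Theorem 7.** Almost surely, any $d$ embeddings are linearly independent, and $\bar w=\mathbb E_iw_i$ lies outside the span of any $d-1$ embeddings. Assume both properties.

If $\gamma>0$, Theorem 5 gives (b).

If $\gamma=0$, some $u\ne0$ satisfies $u^\top w_i\ge0$ for all $i$. The embeddings orthogonal to $u$ are linearly independent, so a small perturbation of $u$ makes all these inequalities strict. Thus $W$ is $K$-one-sided for some finite $K$. The set

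$$
\mathcal R=\{q\in\mathbb R^C:\ q\ge0,\ \mathbb E_iq_iw_i=\bar w\}
$$

is then compact, with $q_i\le KC$ for all its elements. For each $q\in\mathcal R$, the embeddings in its support span $\mathbb R^d$, by the assumption on $\bar w$. Compactness gives $c_1>0$ with $\mathbb E_iq_iw_iw_i^\top\succeq c_1I$ throughout $\mathcal R$.

By (1), the vector $(p^\star_{ji}/\pi_j)_i$ belongs to $\mathcal R$ for every $j$. Also, $\mathcal L^\star\le\log C$ and $\pi_1\ge1/C$ imply $p^\star_{1i}\ge c_2:=C^{-C^2}$ for all $i$.

Note that $\mathcal Q_\pi[U]=\min_u\sum_j\pi_j\|u_j-u\|^2$. Keeping only the terms of (3) that involve class $1$ gives

$$
\mathcal H^\star[U]\ge c_1c_2\sum_j\pi_j\|u_j-u_1\|^2\ge c_1c_2\,\mathcal Q_\pi[U].
$$

In the other direction, for every $u$,

$$
\mathcal H^\star[U]\le\sum_j\mathbb E_i\,p^\star_{ji}\big((u_j-u)^\top w_i\big)^2\le KC\sigma^2\sum_j\pi_j\|u_j-u\|^2 .
$$

This proves the two-sided bound in (a).

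The matrix $D_\pi^{-1/2}(D_\pi-\pi\pi^\top)D_\pi^{-1/2}$ is an orthogonal projection, which gives the claim about preconditioning. On centered vectors, $D_\pi-\pi\pi^\top$ has largest eigenvalue at least $\pi_2(1-\pi_2)\ge\pi_2/2$. Testing with $e_C-\mathbf 1/C$ shows that its smallest eigenvalue is at most $2\pi_C$. For Zipf outputs, therefore,

$$
\kappa^\star\ge\frac{c_W^2}{4}\Big(\frac C2\Big)^{\zeta}\longrightarrow\infty .
$$

In particular, (a) excludes (b).

Finally, Wendel's theorem states that $C$ independent, symmetrically distributed points in general position in $\mathbb R^d$ lie in a half-space through the origin with probability $2^{1-C}\sum_{k=0}^{d-1}\binom{C-1}{k}$. At $C=2d$, symmetry of the binomial coefficients makes this probability $1/2$. ∎
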